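\documentclass[copyright]{eptcs}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\newcommand{\Lang}{\mathcal L}
\newcommand{\var}{\mathcal V\mathit{ar}}
\newcommand{\rw}{\rightarrow}
\newcommand{\arw}{\dashrightarrow}
\newcommand{\lz}{\rightsquigarrow}
\newcommand{\ev}{\Downarrow}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\tick}{\mathrm{tick}}
\newcommand{\suc}{\mathsf s}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Exact Temporal Abstractions of Left- or Right-Linear\\
Term Rewriting Systems with a Finite Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\titlerunning{Exact Temporal Abstractions of Term Rewriting Systems}
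\def\authorrunning{}

\begin{document}
\maketitle

\begin{abstract}
Boyer and Genet use tree automata completion to check temporal formulas with
regular predicates (R-LTL) along the top-most steps of a term rewriting system.
Their method is designed for finite state systems, and it relates only finitely
many canonical terms.

We obtain an exact abstraction of all runs, for systems that may have infinitely
many states. The system is either right-linear with a regular set of initial
terms, or left-linear with a finite one. We define a new completion and prove
that, whenever it terminates, the traces of infinite runs form an effectively
$\omega$-regular language. A trace records the rules applied at the top and the
values of \emph{stable} regular predicates, those that rewriting below some fixed
depth cannot change. R-LTL with stable predicates is then decidable. The
completion terminates on all finite path overlapping systems, and on every
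left-linear system on which that of Boyer and Genet terminates.

For arbitrary regular predicates, safety remains decidable in the right-linear
case when the completion terminates, although not in primitive recursive time,
whereas full R-LTL is undecidable. As a by-product, termination of right-linear
finite path overlapping systems is decidable.
\end{abstract}

\section{Introduction}

Our aim is to decide temporal properties of infinite state systems described by a
Term Rewriting System (TRS). In many such descriptions, the steps at the top
position are the events of interest, for instance method calls and returns, and
the deeper steps are internal work. Boyer and Genet~\cite{BG} therefore consider
the relation $\arw$, which consists of any number of steps below the top followed
by one step at the top. They refine Tree Automata Completion~\cite{FGV} so that
each state has a canonical term. Their correctness and completeness theorems state
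that the $\varepsilon$-transitions of the completed automaton coincide with $\arw$
on canonical terms. Formulas of R-LTL, that is, LTL with regular sets of terms as
predicates, are then checked on the graph of these transitions. Infinite state
systems are left as future work.

Two difficulties arise. First, runs go through terms that are not canonical.
Second, an abstraction can be exact for finite runs and still contain spurious
infinite paths. This happens as soon as the initial set is infinite or a rule
tests two subterms for equality. Thus exact reachability algorithms, such as the
one of Takai, Kaji and Seki for right-linear finite path overlapping
systems~\cite{TKS}, do not by themselves decide liveness.

We treat right-linear systems with a regular initial set and left-linear systems
with a finite initial set. The contribution has three parts. First, we define a
completion which terminates on every finite path overlapping system, and on every
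left-linear system on which the completion of~\cite{BG} terminates
(Theorem~\ref{thm:term}). Second, whenever it terminates, we build a finite Kripke
structure with a fairness condition which has exactly the finite and infinite
traces of $\arw$ (Theorems~\ref{thm:correct} and~\ref{thm:complete}). Here the
predicates must be stable, which is no restriction for finite state systems. This
decides R-LTL. Third, we examine arbitrary regular predicates. In the right-linear
case a terminating completion still decides safety (Theorem~\ref{thm:safety}).
Safety in the left-linear case and full R-LTL in both cases become undecidable
(Theorem~\ref{thm:limits}).

\section{Preliminaries}

We refer to~\cite{BN} for rewriting and to~\cite{TATA} for tree automata. The
signature $\F$ is finite and contains a constant. A TRS $\R$ is a finite set of
rules $l\rw r$ where $l$ is not a variable and $\var(r)\subseteq\var(l)$. It is
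\emph{left-linear} (\emph{right-linear}) if no variable occurs twice in a
left-hand (right-hand) side, and \emph{linear} if both hold. The top position has
depth $0$. The TRS is \emph{right-shallow} if the variables of right-hand sides
occur at depth at most $1$. The height $\hgt$ of a variable is $0$, that of a
constant is $1$, and $\hgt(f(\vec t\,))=1+\max_i\hgt(t_i)$. The set of descendants
of a set $L$ of ground terms is $\R^*(L)$.

Let $E$ be the set of initial terms. Except in Theorem~\ref{thm:limits}(3), we are
in one of two cases.
\begin{description}
\item[(RL)] $\R$ is right-linear and $E$ is recognized by a tree automaton
$A=\langle\F,Q,Q_F,\Delta\rangle$ without $\varepsilon$-transitions. We write
$\Lang(q)$ for the language of the state $q$, and we put $I=Q_F$.
\item[(LL)] $\R$ is left-linear and $E$ is a finite set of ground terms. We put
$I=E$.
\end{description}

\begin{definition}[Run, trace]
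For a rule $\rho: l\rw r$ and ground terms $t,t'$, we write $t\arw_\rho t'$ if
$t$ rewrites to some $l\theta$ by zero or more steps below the top, and
$t'=r\theta$. A \emph{run} is a finite or infinite sequence
$t_0\arw_{\rho_1}t_1\arw_{\rho_2}\cdots$ with $t_0\in E$. Given finitely many
regular sets $P_j$, called \emph{predicates}, let $\val(t)=\{j\mid t\in P_j\}$.
The \emph{trace} of the run is $\val(t_0)\,\rho_1\,\val(t_1)\,\rho_2\cdots$.
\end{definition}

\begin{definition}[Stable predicate]
Let $k\geq1$. A predicate $P$ is \emph{$k$-stable} if
$t\in P\Leftrightarrow t'\in P$ whenever $t\rw_\R t'$ by a step at depth at least
$k$. It is \emph{stable} if it is $k$-stable for some $k$, which we take to be
given with it.
\end{definition}

Every set defined by the symbols at depth less than $k$ is $k$-stable. This covers
finite sets and sets of instances of linear terms. Regular sets that rewriting can
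neither enter nor leave are stable too, and so are Boolean combinations of stable
sets. If $\R^*(E)$ is finite, any predicate can be replaced by its intersection
with $\R^*(E)$, which is stable.

The following examples show the two difficulties of the introduction.

\begin{example}\label{ex:bg}
Let $\R=\{a\rw b,\ f(x)\rw g(x)\}$ and $E=\{f(h(a)),g(h(b))\}$, and let $q_t$ be
the state with canonical term $t$. The completion of~\cite{BG} adds only the
$\varepsilon$-transitions $q_b\rw q_a$ and $q_{g(h(a))}\rw q_{f(h(a))}$. However,
$f(h(a))\arw g(h(b))$. Steps that are not needed for matching are thus missed, and
the completeness theorem of~\cite{BG}, read literally, fails here. An exact
abstraction must account for such steps.
\end{example}

\begin{example}\label{ex:run}
Let $E=\{f(a,b)\}$, and let $\R$ consist of $a\rw\suc(a)$, $a\rw z$,
$b\rw\suc(b)$, $b\rw z$ and
\[\rho_1: f(x,x)\rw g(x),\qquad \rho_2: g(\suc(x))\rw g(x),\qquad
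\rho_3: g(z)\rw f(a,b).\]
The common descendants of $a$ and $b$ are the terms $\suc^n(z)$. Hence the rule
sequences of infinite runs form the set $(\rho_1\rho_2^*\rho_3)^\omega$. Every
finite graph which has these paths also has the spurious path
$\rho_1\rho_2^\omega$. A fairness condition is therefore unavoidable.
\end{example}

\section{The Tree Automata Completion with Meets}

The states of our completion are expressions, which generalize canonical terms.
A meet $a\wedge b$ stands for a common descendant of $a$ and $b$ that has not been
chosen yet. It plays the role of the sets of states used in~\cite{NT,TKS}. Each
postponed choice also carries a \emph{date}, which will serve to exclude spurious
infinite paths.

\begin{definition}[Expression]
In case (RL), an \emph{expression} is a dated state $q^d$ with $q\in Q$ and
$d\in\mathbb N$, or $f(e_1,\dots,e_n)$ with $f\in\F$, or a \emph{meet}
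$a\wedge_d b$ where no date in the expressions $a,b$ exceeds $d$. In case (LL),
the expressions are the ground terms. We put $\hgt(q^d)=1$ and
$\hgt(a\wedge_d b)=\max(\hgt(a),\hgt(b))$.

For a \emph{bound} $\beta:\mathbb N\to\mathbb N\cup\{\infty\}$, we define
$\gamma_\beta(e)$ and $\sem e_\beta=\R^*(\gamma_\beta(e))$ by
\begin{align*}
\gamma_\beta(q^d)&=\{t\in\Lang(q)\mid\hgt(t)\leq\beta(d)\},\\
\gamma_\beta(f(\vec e\,))&=\{f(\vec t\,)\mid t_i\in\gamma_\beta(e_i)\text{ for all }i\},\\
\gamma_\beta(a\wedge_d b)&=\{t\in\sem a_\beta\cap\sem b_\beta\mid\hgt(t)\leq\beta(d)\}.
\end{align*}
We omit $\beta$ when it is constantly $\infty$.
\end{definition}

The set $\gamma_\beta(e)$ grows with $\beta$ and is finite when $\beta$ takes
finite values. The set $\gamma(e)$ is the union of the $\gamma_M(e)$ over the
finite constant bounds $M$.

Let $\equiv$ be the least congruence for which each $\wedge_d$ is associative and
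commutative and satisfies $a\wedge_d a\wedge_d b\equiv a\wedge_d b$. It preserves
heights. It also preserves $\gamma_\beta$, since any bracketing of
$a_1\wedge_d\dots\wedge_d a_n$, $n\geq2$, denotes the terms of height at most
$\beta(d)$ in $\bigcap_i\sem{a_i}_\beta$. The class of such a meet is determined
by $d$ and the set of classes of the $a_i$. By induction on the height and then on
the date, there are \emph{finitely many classes with bounded height and bounded
dates}.

We evaluate expressions lazily. The judgement $e\lz e'$ is a step at the head of
$e$, and $\lz^*$ is a finite, possibly empty, chain of such steps. The judgement
$e\ev_s e'$ evaluates $e$ until it shows the function symbols of the term $s$.

\begin{definition}[Lazy steps]\label{def:calc}
The judgements are defined inductively by the following clauses.
\begin{description}
\item[(Unfold)] $e\ev_x e$ for a variable $x$. If $e\lz^*f(\vec e\,)$ and
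$e_i\ev_{s_i}e_i'$ for all $i$, then $e\ev_{f(\vec s\,)}f(e'_1,\dots,e'_n)$.
\item[(State)] If $d\geq1$ and $f(q_1,\dots,q_n)\rw q\in\Delta$, then
$q^d\lz f(q_1^d,\dots,q_n^d)$.
\item[(Meet)] If $d\geq1$, $a\lz^*f(\vec a)$ and $b\lz^*f(\vec b)$, then
$a\wedge_d b\lz f(a_1\wedge_d b_1,\dots,a_n\wedge_d b_n)$.
\item[(Rule)] Let $l\rw r\in\R$ with $l=f(l_1,\dots,l_n)$. Let $e_i\ev_{l_i}e_i'$
for all $i$, let $e'=f(e_1',\dots,e_n')$, and let $d\in\mathbb N$. For a variable
$x$ occurring in $l$ at the positions $p_1,\dots,p_j$, put
$\sigma(x)=e'|_{p_1}\wedge_d\dots\wedge_d e'|_{p_j}$, which is $e'|_{p_1}$ if
$j=1$. If every $\sigma(x)$ is live, then $f(\vec e\,)\lz r\sigma$.
\end{description}
All the meets formed must respect the condition on dates. For a ground term $t$,
we write $e\ev t$ for $e\ev_t t$. An expression $e$ is \emph{live} if
$\bar e\ev t$ for some $t$, where $\bar e$ is $e$ with all dates set to $1$.
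\end{definition}

In case (LL) these clauses produce only ground terms. A \emph{derivation} may
replace any expression by an $\equiv$-equivalent one. It is \emph{strict} if it
never does. A \emph{rough} step is defined by the same clauses, with the dates and
the liveness premises omitted.

\begin{definition}[Completion]
Let $U$ be the least set of undated expressions modulo $\equiv$ which contains
$I$, is closed under subexpressions and rough steps, and contains all the
$\sigma(x)$ formed by rough (Rule) steps from its members. The completed automaton
has the members of $U$ as states, a normalized transition from the arguments of
each $f(\vec e\,)\in U$ to this state, and an $\varepsilon$-transition $e'\rw e$
for each rough step $e\lz e'$.
\end{definition}

The automaton is computed in rounds, starting from $I$. A round adds the
subexpressions of the known expressions. It then records each rough step from a
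known expression whose premises use only steps already recorded, and adds its
result and its $\sigma(x)$. Each round is finite, so the completion terminates if
and only if $U$ is finite, that is, if and only if the heights in $U$ are bounded.

To state a criterion for termination we use paths, which are words over pairs
$(f,i)$. The only path of a state is the empty word. The paths of a meet are those
of its operands. The paths of $f(\vec e\,)$ are the empty word and the words
$(f,i)w$ with $w$ a path of $e_i$. Equivalent expressions have the same paths. A
\emph{variable path} of a term is the word leading from its top to an occurrence
of a variable.

\begin{definition}[Finite path overlapping system]\label{def:fpo}
Consider rules $\rho_1:l_1\rw r_1$ and $\rho_2:l_2\rw r_2$, a nonempty suffix
$\pi$ of a variable path of $l_1$, and a suffix $v$ of a variable path of $r_2$.
Suppose that $v$ is a whole variable path, or that $\pi$ is a whole variable path
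and $v$ is nonempty. We draw an edge from $\rho_2$ to $\rho_1$, of weight $0$ if
$v$ is a prefix of $\pi$, and of weight $1$ if $\pi$ is a proper prefix of $v$.
The TRS is \emph{finite path overlapping} (FPO) if no cycle has positive weight.
\end{definition}

This is the sticking-out graph of~\cite{TKS} written with paths, with the
convention that a collapsing rule has an edge of weight $0$ to every rule whose
left-hand side is not ground. Right-shallow systems have no edge of weight $1$,
so they are FPO.

\begin{theorem}[Termination]\label{thm:term}
The completion terminates in each of the following situations:
\begin{enumerate}
\item $\R$ is FPO, in case (RL) or (LL);
\item in case (LL), the completion of~\cite{BG} terminates on $\R$ and $E$, or
$\R^*(E)$ is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We adapt the layer counting of~\cite{TKS}. Let $m\geq1$ bound the heights of
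the right-hand sides and of the members of $I$. Let $b(\rho)=m(1+W)$, where $W$ is
the largest weight of a walk ending in $\rho$. A word is \emph{tame} if each of
its suffixes has length at most $m$ or has the form $vw'$, where, for some rule
$\rho$, the word $v$ is a nonempty suffix of a variable path of the right-hand
side of $\rho$ and $|w'|\leq b(\rho)$. A tame word is \emph{fresh} if it has
length at most $m$ or has such a form $vw'$ with $v$ a whole, possibly empty,
variable path. Suppose that all paths of $e$ are tame. We prove two claims by
induction on rough derivations.
\begin{itemize}
\item[(i)] If $e\lz^*e'$, each path of $e'$ is a path of $e$ or is fresh.
\item[(ii)] Let $e\ev_s e'$, let $\pi$ be the path to a variable position $p$ of
$s$, and let $w$ be a path of $e'|_p$. Then $\pi w$ is a path of $e$, or $\pi'w$
is fresh for some nonempty suffix $\pi'$ of $\pi$.
\end{itemize}
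Claim (ii) is trivial for a variable. Otherwise it follows from (i) for the chain
$e\lz^*f(\vec e\,)$ and from (ii) for the $e_i$. For (i) it suffices to consider
one step. The result of (State) has paths of length at most $1$. The paths of the
result of (Meet) are those of $f(\vec a)$ and $f(\vec b)$, to which the induction
hypothesis applies.

Consider (Rule) for $\rho_1:l\rw r$, and let $w$ be a path of $\sigma(x)$. By
(ii), there is a nonempty suffix $\pi$ of a variable path of $l$ such that either
$\pi$ is whole and $\pi w$ is tame, or $\pi w$ is fresh. In particular $w$ is
tame. If $|\pi w|\leq m$, then $|w|\leq b(\rho_1)$. Otherwise $\pi w=vw'$ with
$|w'|\leq b(\rho_2)$ for some rule $\rho_2$, where $\pi$ and $v$ are as in
Definition~\ref{def:fpo}. If $v$ is a prefix of $\pi$, the edge of weight $0$
gives $|w|\leq b(\rho_2)\leq b(\rho_1)$. If not, the edge of weight $1$ gives
$|w|\leq m+b(\rho_2)\leq b(\rho_1)$. Hence all paths of $r\sigma$ are fresh. This
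proves the claims. It follows that all paths of members of $U$ are tame, and so
have length at most $m+\max_\rho b(\rho)$.

(2) In the fixpoint automaton of~\cite{BG}, a term is canonical for $q$ if it
reduces to $q$ without $\varepsilon$-transitions. Each state is the target of at
most one normalized transition, so the canonical terms form a finite set. This
set contains $E$ and is closed under subterms. The fixpoint property is as
follows. If $l\rw r\in\R$, if $\tau$ maps variables to states, and if $l\tau$
reduces to $q$ with a normalized transition as last step, then $r\tau$ reduces
without $\varepsilon$-transitions to some $q'$ with $q'\rw q$.

Let $u$ be canonical for $q$. We claim that if $u\lz^*u'$, then $u'$ is canonical
for some $q'$ with $q'\rw^*q$. We also claim that if $u\ev_s u'$, then the
subterms of $u'$ at the variable positions of $s$ are canonical for states which,
put at these positions, make $s$ reduce to $q$. The two claims follow by
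simultaneous induction on derivations. In the case of (Rule), left-linearity turns
these states into a substitution $\tau$, and the fixpoint property applies. So $U$
consists of canonical terms. Finally, in case (LL) every member of $U$ is a
subterm of a term of $\R^*(E)$, which gives the last assertion.
\end{proof}

\section{From the Completion to a Fair Kripke Structure}\label{sec:kripke}

In this section the completion terminates, $N\geq1$ bounds the heights in $U$, and
all predicates are $k$-stable.

A \emph{$k$-pattern} is a linear term whose function symbols are at depth less
than $k$ and whose variables are at depth $k$. Every ground term is an instance of
a $k$-pattern. An expression is \emph{unfolded} if it has the form $s\tau$, where
$s$ is a $k$-pattern and $\tau$ maps variables to expressions.

We first label unfolded expressions. Write $u\sim v$ if $\val(C[u])=\val(C[v])$
for all ground contexts $C$ with the hole at depth at least $k$. This is a
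congruence, and by stability it contains $\rw_\R$. Let $A_P$ be a complete
deterministic tree automaton whose state on $t$ determines $\val(t)$. The
finitely many maps that these contexts induce on the states of $A_P$ can be
computed, so $\sim$ has finite index and is computable.

In case (RL) we replace $A$ by its product with the quotient by $\sim$. Then each
$\Lang(q)$ lies in one class. Projection of states maps the new set $U$ into the
old one, so $N$ is still a bound. By induction on $e$, each set $\sem e$ lies in
one computable class. Consequently, for an unfolded $e=s\tau$ with
$\gamma(e)\neq\emptyset$,
\begin{equation}\label{eq:val}
\text{all terms $s\theta$ with $\theta(x)\in\sem{\tau(x)}$ for every $x$ have the
same valuation, written $\val(e)$.}
\end{equation}

The \emph{initial expressions} are, in case (LL), the terms of $E$. In case (RL)
they are the instances of $k$-patterns by states that reduce in $A$ to a final
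state, with all dates equal to $1$. We add one clause to
Definition~\ref{def:calc}. It accounts for the visible effect of steps which
matching does not need, as in Example~\ref{ex:bg}.
\begin{description}
\item[(Top)] Let $e\lz r\sigma$ by (Rule) for $\rho:l\rw r$. If
$\sigma(x)\ev_{s_x}\sigma'(x)$ with $s_x$ a $k$-pattern for each $x\in\var(r)$,
then $e\Rightarrow_\rho r\sigma'$.
\end{description}
The expression $r\sigma'$ is unfolded. The \emph{working expressions} of a
derivation, liveness premises included, are those on the left of $\ev$, those on
either side of $\lz$, $\lz^*$ or $\Rightarrow$, and the $\sigma(x)$ formed by
(Rule). For a derivation $D$, let $\cost_D(d)$ be the number of uses of (State)
and (Meet) at date $d$ \emph{outside} liveness premises. Note that
$\cost_D(0)=0$.

A nondecreasing map $\varphi:\mathbb N\to\mathbb N$ acts on expressions by
changing their dates. It preserves $\equiv$ and liveness, and
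\begin{equation}\label{eq:redate}
\gamma_\beta(\varphi(e))=\gamma_{\beta\circ\varphi}(e).
\end{equation}
Applied outside liveness premises, it turns a derivation $D$ into a derivation,
provided that $\varphi(d)\geq1$ whenever $\cost_D(d)>0$. We put
$\tick(d)=\max(d-1,0)$.

\begin{definition}[Construction of the fair Kripke structure]
Let $H=1+\binom{N+k+1}{k+1}$. Let $Z$ be the finite set of classes of expressions
with height at most $H$ and dates at most $2$. A \emph{$Z$-derivation} is a
derivation whose working expressions all lie in $Z$.

The states of $K$ are the unfolded members of $Z$ which are live by a
$Z$-derivation. The state $e$ is labelled by $\val(e)$, and it is initial if it is
an initial expression. For states $e,e'$ such that $e\Rightarrow_\rho e'$ has a
$Z$-derivation, $K$ has two transitions labelled by $\rho$: an ordinary one from
$e$ to $e'$, and a \emph{fair} one from $e$ to $\tick(e')$. Paths start in initial
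states. An infinite path is \emph{fair} if it takes fair transitions infinitely
often.
\end{definition}

We show below that live expressions satisfy $\gamma(e)\neq\emptyset$, so that the
labels are defined. The structure $K$ is computable. Indeed, $e\ev t$ holds for
some $t$ exactly when $e\lz^*f(\vec e\,)$ for some $f(\vec e\,)$ such that,
inductively, each $e_i$ has the same property. This property, the steps between
members of $Z$, and the judgements $\ev_s$ for subterms $s$ of left-hand sides and
of $k$-patterns form the least fixpoint of a monotone operator on a finite set.

\begin{example}
In Example~\ref{ex:run} we have $a\wedge_d b\lz\suc(a\wedge_d b)$ and
$a\wedge_d b\lz z$ for $d\geq1$. For $k=1$, the state $g(\suc(a\wedge_d b))$ has a
$\rho_2$-loop when $d$ is $1$ or $2$. A fair $\rho_2$-transition lowers $d$, and
a meet of date $0$ cannot be evaluated. So the loop can be taken any finite number
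of times, but no fair path stays in it.
\end{example}

\begin{theorem}[Correctness]\label{thm:correct}
Assume (RL) or (LL), a terminating completion and $k$-stable predicates. The label
of every finite path of $K$ is the trace of a finite run. The label of every fair
path of $K$ is the trace of an infinite run.
\end{theorem}

The proof reads a path backwards. The next lemma controls the heights of the terms
obtained in this way.

\begin{lemma}\label{lem:sound}
Let $D$ be a derivation. Let $\beta$ be a bound such that
$\gamma_\beta(\sigma(x))\neq\emptyset$ for all the $\sigma(x)$ formed by (Rule)
outside the liveness premises of $D$. Put $\beta'=\beta+\cost_D$.
\begin{enumerate}
\item[(a)] If $D$ proves $e\lz^*e'$ or $e\ev_s e'$, then
$\sem{e'}_\beta\subseteq\sem e_{\beta'}$.
\item[(b)] If $D$ proves $e\lz r\sigma$ by (Rule) for $\rho$, and
$\theta(x)\in\sem{\sigma(x)}_\beta$ for all $x\in\var(r)$, then
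$t\arw_\rho r\theta$ for some $t\in\gamma_{\beta'}(e)$.
\item[(c)] If $D$ proves $e\Rightarrow_\rho e'$ and $t'\in\gamma_\beta(e')$, then
$t\arw_\rho t'$ for some $t\in\gamma_{\beta'}(e)$.
\end{enumerate}
Moreover, $\gamma(e)\neq\emptyset$ for every live $e$. Thus the hypothesis always
holds for $\beta=\infty$, and $e\ev t$ implies $t\in\sem e$.
\end{lemma}

\begin{proof}
We use induction on $D$. The hypothesis on $\beta$ persists when $\beta$ grows,
and replacements modulo $\equiv$ change nothing. For (a) it suffices to show
$\gamma_\beta(e')\subseteq\sem e_{\beta'}$. Chains and (Unfold) follow by
composing inclusions, since costs add up.

For (State), a term of $\gamma_\beta(f(q_1^d,\dots,q_n^d))$ lies in $\Lang(q)$ and
has height at most $\beta(d)+1$. For (Meet), a term of
$\gamma_\beta(f(a_1\wedge_d b_1,\dots,a_n\wedge_d b_n))$ has height at most
$\beta(d)+1$. It lies in $\sem{f(\vec a)}_\beta\cap\sem{f(\vec b)}_\beta$, hence
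in $\sem a_{\beta'}\cap\sem b_{\beta'}$. In both cases the term is in
$\gamma_{\beta'}(e)$.

For (b), extend $\theta$ to $\var(l)$ by choosing
$\theta(x)\in\gamma_\beta(\sigma(x))$ for the erased variables. With the notation
of (Rule), $\theta(x)\in\sem{e'|_p}_\beta$ for every position $p$ of $x$ in $l$.
Hence $l_i\theta\in\sem{e'_i}_\beta\subseteq\sem{e_i}_{\beta'}$ for all $i$. So
some $t\in\gamma_{\beta'}(f(\vec e\,))$ rewrites to $l\theta$ below the top.

Every term of $\gamma_\beta(r\sigma)$ has the form $r\theta$ with
$\theta(x)\in\gamma_\beta(\sigma(x))$, because $r$ is linear in case (RL) and the
$\sigma(x)$ are ground terms in case (LL). So (b) gives (a) for (Rule). In the
same way, in (c) we have $t'=r\theta$ with $\theta(x)\in\gamma_\beta(\sigma'(x))$.
We apply (a) to the premises $\sigma(x)\ev_{s_x}\sigma'(x)$, and then (b) with
$\beta$ increased by their costs.

The last assertion follows by induction on a derivation of $\bar e\ev t$. Its
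liveness premises have smaller derivations, so (a) applies with $\beta=\infty$ and
gives $t\in\sem{\bar e}=\sem e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
Since $Z$ is finite, there is $M\in\mathbb N$ such that
$\gamma_M(e)\neq\emptyset$ for all live $e\in Z$. We write bounds as triples
$(\beta(0),\beta(1),\beta(2))$. Let $e_0,e_1,\dots$ be a path whose $i$-th
transition has label $\rho_i$ and comes from the $Z$-derivation $D_i$. For an
index $n$ of the path, put $\beta^n_n=(M,M,M)$ and, for $1\leq i\leq n$,
\[\beta^n_{i-1}=\cost_{D_i}+
\begin{cases}\beta^n_i&\text{if transition $i$ is ordinary,}\\
\beta^n_i\circ\tick&\text{if it is fair.}\end{cases}\]
All components are at least $M$. Starting from any term of $\gamma_M(e_n)$,
Lemma~\ref{lem:sound}(c) and~\eqref{eq:redate} give
$t_0\arw_{\rho_1}\cdots\arw_{\rho_n}t_n$ with $t_i\in\gamma_{\beta_i^n}(e_i)$. We
have $t_0\in E$, and $\val(t_i)=\val(e_i)$ by~\eqref{eq:val}. This settles finite
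paths.

Let the path be fair. As $\cost_{D_i}(0)=0$, the first component of every
$\beta_i^n$ is $M$. Composition with $\tick$ sends $(M,b_1,b_2)$ to $(M,M,b_1)$.
Thus, after going back through one fair transition, only the last component
depends on $n$, and after two of them no component does. For fixed $i$, the bound
$\beta_i^n$ is therefore eventually constant in $n$, and
$G_i=\bigcup_{n\geq i}\gamma_{\beta_i^n}(e_i)$ is finite. The finite runs with
rules $\rho_1,\rho_2,\dots$ and with $t_i\in G_i$ form an infinite, finitely
branching tree. K\"onig's lemma gives an infinite run with the required trace.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Under the same assumptions, the trace of every finite run labels a finite path of
$K$, and the trace of every infinite run labels a fair path of $K$.
\end{theorem}

We need two lemmas. The first follows a run by strict derivations with unbounded
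dates. It is a standardization argument in the inductive style of~\cite{Kashima}.
We say that $e$ \emph{covers} $t$ if $e=s\tau$ and $t=s\theta$ for a $k$-pattern
$s$, with $\tau(x)\ev\theta(x)$ for all $x\in\var(s)$. A \emph{witness} is a
family of strict derivations of these judgements, and its cost is the sum of their
costs. In this situation $\val(e)=\val(t)$, by Lemma~\ref{lem:sound}
and~\eqref{eq:val}.

\begin{lemma}\label{lem:follow}
Let $c\geq1$. In each item, strict derivations of the hypotheses with dates at
most $c$ yield strict derivations of the conclusions with dates at most $c$. For
each $d<c$, the total cost at $d$ does not increase.
\begin{enumerate}
\item[(a)] In case (RL), if $a\ev t$ and $b\ev t$, then $a\wedge_c b\ev t$.
\item[(b)] If $f(\vec l\,)\rw r\in\R$ and $e_i\ev l_i\theta$ for all $i$, then
$f(\vec e\,)\lz r\sigma$ by (Rule), and $\sigma(x)\ev\theta(x)$ for all variables
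$x$ of the rule.
\item[(c)] If $e\ev t$ and $t\rw_\R t'$, then $e\ev t'$.
\item[(d)] If $e$ covers $t$ and $t\arw_\rho t'$, then $e\Rightarrow_\rho e'$ and
$e'$ covers $t'$ for some $e'$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $t$ is an instance of $s$, a derivation of $e\ev t$ \emph{splits} into a
derivation of some $e\ev_s e'$ and derivations of $e'|_p\ev t|_p$ for the variable
positions $p$ of $s$. Conversely, derivations of $e_i\ev t_i$ \emph{assemble} into
one of $f(\vec e\,)\ev f(\vec t\,)$. Neither operation changes the total cost.

(a) Let $t=f(\vec t\,)$. We have $a\lz^*f(\vec a)$ and $b\lz^*f(\vec b)$ with
$a_i\ev t_i$ and $b_i\ev t_i$. Apply (Meet) at date $c$, and conclude by induction
on $t$.

(b) Split each derivation along $l_i$, and form $\sigma$ with date $c$. By (a),
the remaining pieces give $\sigma(x)\ev\theta(x)$. A copy of this derivation with
all dates set to $1$ proves the liveness premise, which does not count in the
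cost.

(c) We have $t=f(\vec t\,)$, $e\lz^*f(\vec e\,)$ and $e_i\ev t_i$. If the step is
inside some $t_i$, use induction on its depth. Otherwise $t=l\theta$ and
$t'=r\theta$. By (b), $e\lz^*r\sigma$ and $\sigma(x)\ev\theta(x)$. Assembling
gives $r\sigma\ev r\theta$, hence $e\ev r\theta$. In case (RL) each piece is used
at most once, and in case (LL) all costs are zero.

(d) Let $\rho$ be $f(\vec l\,)\rw r$, applied with $\theta$. Since $k\geq1$, we
have $e=f(\vec e\,)$ and $t=f(\vec t\,)$, and the witness assembles into
$e_i\ev t_i$. By (c), $e_i\ev l_i\theta$. Apply (b). For $x\in\var(r)$, split
$\sigma(x)\ev\theta(x)$ along the $k$-pattern $s_x$ of $\theta(x)$. Then (Top)
gives $e\Rightarrow_\rho r\sigma'$. Both $r\sigma'$ and $r\theta$ extend the term
obtained from $r$ by replacing each $x$ by $s_x$, whose variables are at depth at
least $k$. So the remaining pieces assemble into a witness. Costs are counted as
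in (c).
\end{proof}

The second lemma concerns heights. The clause (Top) evaluates more than the
completion does, and the extra symbols may later be pushed down. We must show that
they cannot pile up.

\begin{lemma}\label{lem:height}
Let $e_0$ be an initial expression, and let
$e_0\Rightarrow e_1\Rightarrow\cdots$ be proved by strict derivations. Then all
working expressions of these derivations, and of every strict derivation of a
judgement $e_i\ev t$, have height at most $H$.
\end{lemma}

\begin{proof}
We ignore dates. The letter $u$ ranges over $U$, and judgements about members of
$U$ are rough. Let $\Lambda=\omega^{k+1}$. For an ordinal
$\alpha=\omega^kc_k+\dots+\omega c_1+c_0$, put $\|\alpha\|=c_k+\dots+c_0$. For
$\alpha\leq\Lambda$ we define $u\sqsupset_\alpha e$ by induction on $e$:
\begin{itemize}
\item $u\sqsupset_\alpha q$ if $u\lz^*q$;
\item $u\sqsupset_\alpha a\wedge b$ if $u\lz^*u_1\wedge u_2$ with
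$u_1\sqsupset_\alpha a$ and $u_2\sqsupset_\alpha b$;
\item $u\sqsupset_\alpha f(\vec e\,)$ if $u\lz^*f(\vec u)$ and each pair
$(u_i,e_i)$ is $\alpha$-good.
\end{itemize}
Here a pair $(u,e)$ is \emph{$\alpha$-good} if $u\sqsupset_{\alpha'}e$ for some
$\alpha'<\alpha$ with $\|\alpha'\|\leq\hgt(u)$. The relation $\sqsupset_\alpha$
grows with $\alpha$, and $u\lz^*u'\sqsupset_\alpha e$ implies
$u\sqsupset_\alpha e$.

If $u\sqsupset_\Lambda e$, a path of $e$ of length $h$ yields a strictly
decreasing sequence of $h$ ordinals below $\Lambda$ of norm at most $N$. There are
$H-1$ such ordinals, so $\hgt(e)\leq H$. It therefore suffices to relate every
working expression to a member of $U$.

Let $\mu\leq\Lambda$ be a nonzero limit ordinal. The pairs $(q,q)$ with $q\in U$
are $\mu$-good. The $\mu$-good pairs are closed under applying a symbol or a meet
to both components, as long as the first component stays in $U$. For a meet, take
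the larger of the two ordinals. For a symbol, take the successor of the largest
ordinal, or $0$ for a constant. We now prove two claims by induction on strict
derivations.
\begin{itemize}
\item[(A)] If $u\sqsupset_\mu e$ and $e\lz^*e'$, then $u\sqsupset_\mu e'$.
\item[(B)] If $(u,e)$ is $\mu$-good and $e\ev_s e'$, then $u\ev_s u'$ with
$(u'|_p,e'|_p)$ $\mu$-good for all variable positions $p$ of $s$.
\end{itemize}
Claim (B) is trivial for a variable. Otherwise (A) gives $u\lz^*f(\vec u)$ with
$\mu$-good pairs $(u_i,e_i)$, and we apply (B) to these. For (A) it suffices to
consider one step. For (State), the same step follows $u\lz^*q$. For (Meet), we
have $u\lz^*u_1\wedge u_2$. By (A) for the premises, $u_1\lz^*f(\vec u_1)$ and
$u_2\lz^*f(\vec u_2)$ with $\mu$-good pairs $(u_{1i},a_i)$ and $(u_{2i},b_i)$. So
$u\lz^*f(u_{11}\wedge u_{21},\dots,u_{1n}\wedge u_{2n})$, and we conclude by
closure under meets. For (Rule), we have $u\lz^*f(\vec u)$ with $\mu$-good pairs
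$(u_i,e_i)$. By (B) and closure under meets, there is a rough step
\begin{equation}\label{eq:rule}
f(\vec u)\lz r\tau\quad\text{with $(\tau(x),\sigma(x))$ $\mu$-good for all
$x\in\var(l)$.}
\end{equation}
Then $(r\tau,r\sigma)$ is $\mu$-good, so $u\sqsupset_\mu r\sigma$. This induction
relates each working expression of the derivation to a member of $U$. Inside a
liveness premise, one applies (B) to the pair $(\tau(x),\sigma(x))$.

For $j\leq k$ and $\alpha<\Lambda$, let $\lceil\alpha\rceil_j$ be the least
ordinal $\omega^j\delta\geq\alpha$ with $\delta\neq0$. Rounding up a nonzero
ordinal either leaves it unchanged, or deletes a nonzero lower part and adds $1$
to one coefficient. Hence $\|\lceil\alpha\rceil_j\|\leq\max(1,\|\alpha\|)$. Also
$\lceil\alpha\rceil_j\leq\alpha+\omega^j<\Lambda$. We prove a third claim by
induction on $j$.
\begin{itemize}
\item[(C)] If $u\sqsupset_\alpha e$ with $\alpha<\Lambda$, and $e\ev_s e'$ with
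$\hgt(s)\leq j\leq k$, then $u\sqsupset_{\lceil\alpha\rceil_j}e'$.
\end{itemize}
This is clear if $s$ is a variable. Otherwise $j\geq1$, and
$\mu=\lceil\alpha\rceil_j$ is a limit. We have $e\lz^*f(\vec e\,)$ and
$e_i\ev_{s_i}e_i'$. By (A), $u\lz^*f(\vec u)$ with $u_i\sqsupset_{\alpha_i}e_i$,
$\alpha_i<\mu$ and $\|\alpha_i\|\leq\hgt(u_i)$. By induction,
$u_i\sqsupset_{\alpha_i'}e_i'$ for $\alpha'_i=\lceil\alpha_i\rceil_{j-1}$. We have
$\|\alpha'_i\|\leq\hgt(u_i)$ since $\hgt(u_i)\geq1$. We have
$\alpha_i'\leq\alpha_i+\omega^{j-1}<\mu$ since $\mu$ has the form
$\omega^j\delta$. So the pairs $(u_i,e'_i)$ are $\mu$-good, which proves (C).

By (C), if $(u,e)$ is $\Lambda$-good and $e\ev_s e'$ for a $k$-pattern $s$, then
$(u,e')$ is $\Lambda$-good. Now $u\ev_s e_0$ for some $u\in I$ and some
$k$-pattern $s$, and $(u,u)$ is $\Lambda$-good. So $e_0$ belongs to a
$\Lambda$-good pair. If $e_i$ does, and $e_{i+1}=r\sigma'$,
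then~\eqref{eq:rule} and (C) show that the pairs $(\tau(x),\sigma'(x))$ are
$\Lambda$-good. Hence so is $(r\tau,e_{i+1})$. Claims (A) and (B) with
$\mu=\Lambda$ now cover all the working expressions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Let $t_0\arw_{\rho_1}t_1\arw_{\rho_2}\cdots$ be a run. Some initial expression
$e_0$ covers $t_0$, with a witness $W_0$ whose dates are all $1$. In case (RL) it
is read off an accepting computation of $A$. For $i\geq1$, apply
Lemma~\ref{lem:follow}(d) with $c=i+1$. We obtain a strict derivation $D_i$ of
$e_{i-1}\Rightarrow_{\rho_i}e_i$ and a witness $W_i$ that $e_i$ covers $t_i$.
Their dates are at most $i+1$, and
\begin{equation}\label{eq:cost}
\cost_{D_i}(d)+\cost_{W_i}(d)\leq\cost_{W_{i-1}}(d)\qquad\text{for }d\leq i.
\end{equation}
We have $\val(e_i)=\val(t_i)$, and $W_i$ assembles into a derivation of
$e_i\ev t_i$. By Lemma~\ref{lem:height}, all these derivations respect the height
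bound $H$. In particular, setting all dates to $1$ gives a $Z$-derivation of
$\bar e_i\ev t_i$. It remains to bring the dates of the $D_i$ into $\{0,1,2\}$.
For a finite run, we set them all to $1$ and use ordinary transitions.

Let the run be infinite. By~\eqref{eq:cost}, for each $d$ only finitely many $D_i$
have a positive cost at $d$. So we can choose $0=i_0<i_1<i_2<\cdots$ such that
$\cost_{D_i}(d)=0$ whenever $d\leq i_j+1$ and $i>i_{j+1}$. Put $i_{-1}=-1$ and
\[\varphi_j(d)=\begin{cases}0&\text{if }d\leq i_{j-1}+1,\\
1&\text{if }i_{j-1}+1<d\leq i_j+1,\\
2&\text{otherwise.}\end{cases}\]
For $i_j<i\leq i_{j+1}$, the derivation $D_i$ has cost zero at all dates which
$\varphi_j$ sends to $0$. Hence $\varphi_j(D_i)$ is a $Z$-derivation of
$\varphi_j(e_{i-1})\Rightarrow_{\rho_i}\varphi_j(e_i)$. For $i=i_{j+1}$, the dates
of $e_i$ are at most $i_{j+1}+1$, so $\varphi_{j+1}(e_i)=\tick(\varphi_j(e_i))$.
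Finally, $\varphi_0(e_0)=e_0$. Taking the fair transition at $i_1,i_2,\dots$ and
the ordinary one elsewhere, we get a fair path labelled by the trace of the run.
\end{proof}

\section{Verification of R-LTL properties}

An R-LTL formula is an LTL formula whose atoms are predicates. We also allow rule
names as atoms, which refer to the next step. The pair $(\R,E)$ \emph{satisfies} a
formula if the traces of all infinite runs do. The \emph{safety problem} asks
whether a given finite automaton of bad prefixes accepts the trace of some finite
run.

\begin{theorem}[Stable predicates]\label{thm:ltl}
Assume (RL) or (LL), and assume that the completion terminates, as it does when
$\R$ is FPO. For stable predicates, the traces of finite runs form an effectively
regular language, and the traces of infinite runs form an effectively
$\omega$-regular language. In particular, the safety problem and the satisfaction
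of R-LTL formulas are decidable.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:correct} and~\ref{thm:complete}, the computable structure $K$
is a finite automaton for the first language and a B\"uchi automaton for the
second. As usual~\cite{CGP}, we test the emptiness of its product with an
automaton for the bad prefixes or for the negated formula.
\end{proof}

For instance, Example~\ref{ex:run} satisfies $\mathbf G\,\mathbf F\,\{f(a,b)\}$,
and $K$ proves it. Unlike~\cite{BG}, we add no loop to terms without successor. If
$\R^*(E)$ is finite, the reachable terms of this kind form a stable predicate, so
the looping behaviours can be recovered from the finite traces.

\begin{corollary}\label{cor:term}
Termination of right-linear FPO systems is decidable.
\end{corollary}

\begin{proof}
The dependency pairs of $\R$ are the rules $l^\sharp\rw u^\sharp$, where
$l\rw r\in\R$, the term $u$ is a subterm of $r$ whose top symbol heads a left-hand
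side, and $\sharp$ marks the top symbol. By~\cite{AG}, $\R$ is non-terminating if
and only if there is an infinite sequence of dependency pairs $l_i\rw r_i$ with
substitutions such that $r_i\theta_i\rw_\R^*l_{i+1}\theta_{i+1}$. The
substitutions can be taken ground over $\F$. Let $\R'$ be $\R$ together with its
dependency pairs, and let $E$ be the regular set of terms $t^\sharp$ with $t$
ground over $\F$. Such a sequence exists if and only if $(\R',E)$ has an infinite
run.

The system $\R'$ is right-linear. Erasing marks turns each edge of its graph into
an edge of the same weight for $\R$. The only case to check is the one where $v$
is a whole variable path of some $u^\sharp$. Then $v$ is nonempty and starts with
a marked symbol. So does $\pi$, which is therefore whole, and the second
alternative of Definition~\ref{def:fpo} applies. Hence $\R'$ is FPO, and
Theorem~\ref{thm:ltl} concludes.
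\end{proof}

We now drop stability. A predicate may then inspect parts of a term that have not
been evaluated yet, so its test has to be postponed too.

\begin{theorem}[Arbitrary predicates]\label{thm:safety}
Assume (RL), and assume that the completion terminates, as it does when $\R$ is
FPO. Then the safety problem is decidable for arbitrary regular predicates.
\end{theorem}

\begin{proof}
All dates are $1$ and are omitted. Let $A_P$ be as in Section~\ref{sec:kripke},
and let $\xi$ range over its states. We replace $A$ by its product with $A_P$, so
that each $\Lang(q)$ lies in one $\Lang(\xi)$. As before, the heights in $U$
remain bounded by some $N$.

We extend expressions with \emph{tests} $\xi?e$, where $\hgt(\xi?e)=\hgt(e)$ and
$\gamma(\xi?e)=\Lang(\xi)\cap\sem e$. We add the clause
\begin{description}
\item[(Test)] If $e\lz^*f(\vec e\,)$ and $f(\xi_1,\dots,\xi_n)\rw\xi$ in $A_P$,
then $\xi?e\lz f(\xi_1?e_1,\dots,\xi_n?e_n)$.
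\end{description}
Lemma~\ref{lem:sound}(a,b) with $\beta=\infty$ and Lemma~\ref{lem:follow}(a--c) do
not use stability, and they extend to tests. The only new case is in
Lemma~\ref{lem:sound}(a), where
$\gamma(f(\xi_1?e_1,\dots,\xi_n?e_n))\subseteq
\Lang(\xi)\cap\sem{f(\vec e\,)}\subseteq\gamma(\xi?e)$.
By induction on $t$, if $e\ev t$ and $t\in\Lang(\xi)$, then $\xi?e\ev t$.
Together with Lemma~\ref{lem:follow}(a,c), this shows by induction on $e$ that
$t\in\sem e$ implies $e\ev t$, by a strict derivation. The converse holds by
Lemma~\ref{lem:sound}. It follows that $\gamma(\xi?e)$ is the union of the sets
$\gamma(e')$ with $\xi?e\lz e'$.

\emph{Successors.} Let $e=f(\vec e\,)$ and $\rho:l\rw r$. Take a (Rule) step
$e\lz r\sigma$ for $\rho$ and a map $\eta$ from $\var(r)$ to states such that
$r\eta$ reduces to $\xi$ in $A_P$. Replace each variable $x$ of $r$ by
$\eta(x)?\sigma(x)$. If $r$ is a variable, apply in addition one (Test) step, so
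that the head is again a symbol. The results are the
\emph{$(\rho,\xi)$-successors} of $e$. Their sets $\gamma(e')$ satisfy
\begin{equation}\label{eq:succ}
\bigcup_{e'}\gamma(e')=\{t'\in\Lang(\xi)\mid t\arw_\rho t'\text{ for some }
t\in\gamma(e)\}.
\end{equation}
The inclusion from left to right is Lemma~\ref{lem:sound}(b), as $r$ is linear.
Conversely, let $t\in\gamma(e)$ rewrite to $l\theta$ below the top. Then
$l_i\theta\in\sem{e_i}$, so $e_i\ev l_i\theta$. Lemma~\ref{lem:follow}(b) gives
$\sigma$ with $\theta(x)\in\sem{\sigma(x)}$, and we let $\eta(x)$ be the state of
$\theta(x)$.

Erasing tests turns each step into a chain of rough steps. So if the erasure of
$e$ is in $U$, the same holds for its successors and for the working expressions
used to derive them. These have height at most $N$. No clause increases the
largest number of tests on a branch, and a successor adds at most one. Only
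finitely many classes are therefore involved. Hence $e$ has finitely many
successors modulo $\equiv$. These successors, and the liveness of $e$, are
computable by a finite least fixpoint.

\emph{A well-quasi-order.} Write $a\sqsubseteq b$ if $a$ is obtained from $b$ by
repeatedly replacing a test by its argument or a meet by one of its operands.
This relation is decidable and implies $\sem b\subseteq\sem a$. It is a
well-quasi-order on the expressions of height at most $h$, by induction on $h$.
Indeed, such an expression is a tree of meets and tests whose leaves are states or
expressions $f(\vec e\,)$ with arguments of smaller height. The leaves are
well-quasi-ordered, since finite unions and products of well-quasi-orders are.
Kruskal's theorem~\cite{Kruskal} states that finite ordered trees with
well-quasi-ordered labels are well-quasi-ordered by homeomorphic embedding. Here
such an embedding implies $\sqsubseteq$.

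Suppose that $a\sqsubseteq b$ and $b=f(\vec b)$. Then $a=f(\vec a)$ with
$\sem{b_i}\subseteq\sem{a_i}$. Hence
\begin{equation}\label{eq:mono}
\text{every term of $\gamma(b)$ is reached from a term of $\gamma(a)$ by steps
below the top.}
\end{equation}

\emph{The algorithm.} Let $B$ be a complete deterministic automaton for the bad
prefixes. We build a forest of pairs $(y,e)$, where $y$ is the state of $B$ after
the trace read so far. The roots come from the expressions $f(q_1,\dots,q_n)$ with
$f(q_1,\dots,q_n)\rw q\in\Delta$ and $q\in Q_F$. Each of these determines the
first valuation. The children of $(y,e)$ come from one representative of each
$(\rho,\xi)$-successor of $e$, and $B$ reads $\rho$ and the valuation of $\xi$. As
for well-structured transition systems~\cite{FS}, a node $(y,e)$ is not expanded
if it has a proper ancestor $(y,a)$ with $a\sqsubseteq e$. The forest is finitely
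branching and has no infinite branch, so it is finite. We answer yes if some node
has an accepting $y$ and a live $e$.

A positive answer is right by~\eqref{eq:succ}. Conversely, let the \emph{distance}
of $(y,e)$ be the least length of a $\arw$-sequence from a term of $\gamma(e)$
which leads $B$ from $y$ to acceptance. If a bad run exists, some root has finite
distance. Choose a node of least distance. By~\eqref{eq:mono}, we may assume that
it was expanded. If its distance were positive, then by~\eqref{eq:succ} a child
would have a smaller one. So its distance is $0$, and the answer is yes.
\end{proof}

The last theorem shows that the restrictions on the predicates and on the initial
set cannot simply be removed. All systems in it are right-shallow, hence FPO.

\begin{theorem}[Limits]\label{thm:limits}
\leavevmode
\begin{enumerate}
\item For linear right-shallow systems with one initial term and arbitrary regular
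predicates, R-LTL satisfaction is undecidable, and the safety problem is not
primitive recursive.
\item For left-linear right-shallow systems with one initial term and arbitrary
regular predicates, the safety problem is undecidable.
\item For left-linear right-shallow systems with a regular initial set, the safety
problem is undecidable even for stable predicates.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) An incrementing counter automaton has increments, decrements and zero tests,
and its counters may also increase spontaneously at any time.
By~\cite[Theorem~2.9(b)]{DL}, the existence of a finite computation ending in an
accepting location is not primitive recursive, and the existence of a computation
visiting accepting locations infinitely often is undecidable.

Encode a configuration by $p(\suc^{m_1}(z),\dots,\suc^{m_n}(z))$, where $p$ is the
location, and start from the initial configuration. Take the rules $z\rw\suc(z')$
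and $z'\rw z$. For a transition $\delta$ from $p$ to $p'$ on counter $i$, take
\[\begin{array}{ll}
p(\dots,\suc(x_i),\dots)\rw p'(\dots,x_i,\dots)&\text{for a decrement,}\\
p(\dots,z,\dots)\rw p'(\dots,z,\dots)&\text{for a zero test,}\\
p(\vec x)\rw\delta(\vec x),\quad\delta(\vec x)\rw p'(\vec x)&\text{for an increment.}
\end{array}\]
The omitted arguments are distinct variables, left unchanged. Let the regular set
$P$ consist of the configurations and, for each increment $\delta$ of a counter
$i$, of the terms with head $\delta$ whose $i$-th argument is in $\suc^*(z')$ and
whose other arguments are in $\suc^*(z)$.

Steps below the top can increase the counters by any amounts and cannot decrease
them. Passing from $z$ to $z'$ adds at least one $\suc$. So the runs which stay in
$P$ correspond to the computations of the automaton, with each spontaneous
increase postponed until just before the next instruction. Let $\mathit{Acc}$ be
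the set of terms headed by an accepting location. The formula
$\neg(\mathbf G\,P\wedge\mathbf G\,\mathbf F\,\mathit{Acc})$ fails exactly when
there is an infinite accepting computation. Finite accepting computations
correspond to finite runs which stay in $P$ and end in $\mathit{Acc}$.

(2) Let $(u_i,v_i)_i$ be an instance of Post's correspondence problem, and view
letters as unary symbols. Take the rules $c\rw a(c)$ for every letter $a$,
$c\rw\#$, $f(x)\rw g(x,x)$ and $g(u_i(x),v_i(y))\rw g(x,y)$. Let $E=\{f(c)\}$, and
let $P$ be the set of terms $g(w(\#),w'(\#))$ with $w,w'$ nonempty words. The
instance has a solution if and only if some run is in $P$ after its first step and
ends in $g(\#,\#)$.

(3) Use the same rules with $E=\{f(w(\#))\mid w\text{ nonempty}\}$ and the single
predicate $\{g(\#,\#)\}$.
\end{proof}

\section{Conclusion, Discussion}

For right-linear systems with a regular initial set and left-linear systems with
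a finite one, a terminating completion yields a finite and exact description of
all runs of $\arw$, observed through stable predicates. This replaces the relation
between canonical terms of~\cite{BG}, and it applies to infinite state systems.
The three dates of $K$ are in the spirit of the breakpoint construction of Miyano
and Hayashi~\cite{MH}.

The closest result for right-linear FPO systems is the effective regularity of
$\R^*(E)$~\cite{TKS}, which concerns reachability. Theorems~\ref{thm:ltl}
and~\ref{thm:safety} add liveness for stable predicates, and safety with an
unbounded number of arbitrary regular tests along a run. For general systems,
H\'eam, Hugot and Kouchnarenko~\cite{HHK} translate a fragment of LTL into
comparisons of tree languages, and Giesl and Zantema~\cite{GZ} reduce liveness to
termination. These give proof methods rather than decision procedures for full
LTL. When every rewriting step is observed, eventuality is undecidable already for
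ground systems~\cite{Loding}, although recurrent reachability and some fragments
of LTL are decidable~\cite{Loding,TL}. Nitta and Seki~\cite{NS} decide LTL for a
left-linear extension of pushdown systems. Our result does not contain theirs,
since the traces of pushdown systems need not be regular.

Termination was known to be decidable for right-linear right-shallow
systems~\cite{BGHT}, for systems with right-linear right-shallow dependency
pairs~\cite{USS}, and for almost orthogonal linear systems whose inverse is
FPO~\cite{ATKS}. A remark in~\cite{BGHT} treats termination from one given term
for regularity preserving classes. Corollary~\ref{cor:term} concerns termination
from all terms. It extends the first of these classes, and it covers systems
outside all three, such as $\{f(x,x)\rw g(h(x)),\ g(h(x))\rw f(x,a)\}$.

We have made no attempt to keep $K$ small, and we leave open the complexity of
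R-LTL with stable predicates. We also do not treat over-approximations, which are
needed when the completion diverges.

\end{document}
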